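# Output Feedback Stabilization of a Screw Extrusion Model: A Direct Proof Under a Sharp Condition on the Initial Interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Koga, Straub, Diagne and Krstic designed an observer-based controller for the solid–melt interface in a screw extruder. Their main theorem asserts model validity and exponential stability in $H^1$ for a steady melt, a barrel at the melting temperature and zero nozzle flux, under restrictions on the initial estimate and the setpoint. This paper gives a short proof for classical solutions, based on a weighted heat balance and one estimate for the heat equation, with no backstepping transformation. The statement needs two corrections. First, the gain function must have nonnegative slope at the initial interface, a sign that the original proof uses tacitly. Second, the decay rate must lie below the first eigenvalue of the solid phase, which the stated rate does for every setpoint below $4\pi^2$ length units. We prove the theorem under these two conditions and show that it fails for some admissible data whenever either is violated.*

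## 1 Introduction

A screw extrusion 3D printer melts polymer granules while conveying them to a nozzle. The amount of melt in the chamber is set by the position of the solid–melt interface. Regulating this position through the inlet heat flux is a boundary control problem for a Stefan system with advection and heat exchange.

For the classical Stefan problem, enthalpy-based feedback with asymptotic stability was developed in [2], and exponential stabilization by backstepping in [3]. Koga, Straub, Diagne and Krstic [1] treated the extruder by observer-based backstepping. Their stability proof maps the observer to a target system, combines four Lyapunov functionals, and returns to the plant by inverting the transformation. In the related works on two phases [4], sampled data [5] and trajectory tracking [6], an energy balance gives the sign of the input, but decay is still proved through a target system. We know of no earlier proof for the extruder that avoids this route.

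This paper revisits the main result, Theorem 2 of [1]. Under the four assumptions made there, it contributes by:

- proving the $H^1$ estimate directly for every physically valid classical solution, at any rate not exceeding the control gain and below the first eigenvalue of the solid phase,
- proving physical validity when the gain function $f$ satisfies $f'(s_0)\ge0$ at the initial interface $s_0$,
- and showing that neither restriction can be relaxed.

Thus the theorem is false in the generality in which it is printed, and our proof covers every choice of parameters for which it is true. All comments and equation numbers concerning [1] refer to its arXiv version.

Several ingredients are borrowed. The exponential change of variables, the auxiliary input $Z$ and the argument at its first zero come from [1]. Absorbing a term proportional to the interface velocity by Gronwall's inequality is the device of [3]. Lemma 2 uses the truncation method of De Giorgi and Stampacchia. Estimates for boundary inputs on fixed domains were obtained by comparison in [7], by truncation in [8], and with trigonometric weights in [9]. What is new here is that such an estimate, applied to the temperature gradient, closes the feedback loop without a target system. No lemma of these papers is assumed.

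Section 2 recalls the model, and Section 3 the observer and the controller. Section 4 states and proves the theorem. Section 5, which the proof does not use, gives the counterexamples and a modified controller. Section 6 concludes.

## 2 Thermodynamic Model of the Extruder

The granules occupy $0<x<s(t)$ and have temperature $T_{\rm s}$. The melt occupies $s(t)<x<L$ and has temperature $T_{\rm l}$. Let $T_{\rm m}$ be the melting point. The theorem of [1] concerns the following setup.

**Assumption 1.** *The melt temperature equals its steady-state profile.*

**Assumption 2.** *The barrel is held at $T_{\rm m}$, and the heat flux at the nozzle is zero.*

Both steady-state profiles are then equal to $T_{\rm m}$, and the plant reduces to

$$
\begin{aligned}
\partial_tT_{\rm s}&=\alpha\,\partial_x^2T_{\rm s}-b\,\partial_xT_{\rm s}+h(T_{\rm m}-T_{\rm s}),\qquad 0<x<s(t),\\
\partial_xT_{\rm s}(0,t)&=-q_{\rm f}(t)/k,\qquad T_{\rm s}(s(t),t)=T_{\rm m},\\
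\dot s(t)&=\beta k\,\partial_xT_{\rm s}(s(t),t).
\end{aligned}\tag{1}
$$

Here $\alpha,k>0$ are the diffusivity and conductivity of the solid, $1/\beta>0$ is the latent heat per unit volume, $b\ge0$ is the conveying speed, and $h\ge0$ is the rate of heat exchange with the barrel. The control is $q_{\rm f}$. The initial interface $s_0=s(0)$ and the setpoint $s_{\rm r}$ satisfy $0<s_0<s_{\rm r}<L$.

**Remark 1.** The model is physically valid when $T_{\rm l}\ge T_{\rm m}$, which is automatic here, and

$$T_{\rm s}(x,t)\le T_{\rm m},\qquad 0\le x\le s(t),\quad t\ge0.\tag{2}$$

The initial profile is always taken to satisfy (2), as is implicit in [1].

**Remark 2.** As in [1], we study classical solutions on $t\ge0$ and do not address their existence. Precisely, $s$ is continuous with values in $(0,L)$ and is $C^1$ for $t>0$. For $t>0$ the temperature profiles are $C^2$ in $x$ and $C^1$ in $t$ up to both ends of the interval. They attain their initial values in $H^1$ after rescaling to a fixed interval. All norms are taken over $(0,s(t))$, and $\|\cdot\|$ is the $L^2$ norm.

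## 3 Estimator and Control Law

### 3.1 Output feedback design

Define

$$\gamma=\frac b{2\alpha},\qquad \lambda=h+\frac{b^2}{4\alpha},\qquad \mu=\sqrt{\lambda/\alpha},\qquad \sigma=\lambda+\frac{\alpha\pi^2}{4s_{\rm r}^2}.$$

The measurements are $s(t)$ and $T_{\rm s}(0,t)$. The estimate $\hat T_{\rm s}$ solves the PDE in (1) with the boundary conditions

$$\partial_x\hat T_{\rm s}(0,t)=-\frac{q_{\rm f}(t)}k-\gamma\big(T_{\rm s}-\hat T_{\rm s}\big)(0,t),\qquad \hat T_{\rm s}(s(t),t)=T_{\rm m}.\tag{3}$$

For a gain $c>0$, the control law of [1] is

$$q_{\rm f}=\gamma k\big(T_{\rm m}-T_{\rm s}(0,t)\big)+\frac{\beta k}\alpha\int_0^sf(x)\big(T_{\rm m}-\hat T_{\rm s}\big)\,dx+f(s)(s-s_{\rm r}),\tag{4}$$

where

$$f=\frac c\beta F,\qquad F(x)=e^{-\gamma x}\cosh\mu x .$$

This is formula (75) of [1], whose exponents $d_{1,2}$ equal $\gamma\pm\mu$ in the present setup. Since $\mu\ge\gamma$, for $x\ge0$ we have

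$$F(x)\ge\tfrac12,\qquad F'(x)=F(x)\,(\mu\tanh\mu x-\gamma).\tag{5}$$

### 3.2 Reference error system

Introduce

$$v=\frac{\beta k}\alpha e^{-\gamma x}(T_{\rm m}-T_{\rm s}),\qquad \tilde v=\frac{\beta k}\alpha e^{-\gamma x}(T_{\rm s}-\hat T_{\rm s}),\qquad Y=s_{\rm r}-s,$$

and the scalar quantities

$$m=\int_0^sv\cosh\mu x\,dx,\qquad \tilde m=\int_0^s\tilde v\cosh\mu x\,dx,\qquad Z=F(s)Y-m-\tilde m.\tag{6}$$

Substitution in (1), (3) and (4) shows that $v$ and $\tilde v$ solve the same problem,

$$y_t=\alpha y_{xx}-\lambda y,\qquad -\alpha y_x(0,t)=j(t),\qquad y(s(t),t)=0,\tag{7}$$

with $j=cZ$ for $y=v$, and $j=0$ for $y=\tilde v$. The interface obeys

$$\dot s=-\alpha e^{\gamma s}v_x(s,t).\tag{8}$$

For a weight $\psi(x,t)$, two integrations by parts in (7) give the heat balance

$$
\begin{aligned}
\frac d{dt}\int_0^s\psi y\,dx={}&\psi(0,t)\,j+\alpha\psi_x(0,t)\,y(0,t)+\alpha\psi(s,t)\,y_x(s,t)\\
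&+\int_0^s(\psi_t+\alpha\psi_{xx}-\lambda\psi)\,y\,dx .
\end{aligned}\tag{9}
$$

The choice $\psi=\cosh\mu x$ yields

$$\dot m=cZ-F(s)\dot s,\qquad \dot{\tilde m}=\alpha\cosh(\mu s)\,\tilde v_x(s,t).\tag{10}$$

Differentiating $Z$, we therefore obtain

$$\dot Z+cZ=F'(s)\,Y\dot s-\dot{\tilde m}.\tag{11}$$

## 4 Theoretical Analysis of the Closed-Loop System

The remaining two assumptions of [1] are as follows.

**Assumption 3.** *The initial estimate satisfies $\hat T_{\rm s}(x,0)\le T_{\rm s}(x,0)$ on $(0,s_0)$.*

**Assumption 4.** *The setpoint satisfies*

$$s_{\rm r}>s_0+\frac{\beta k}\alpha\int_0^{s_0}\frac{f(x)}{f(s_0)}\big(T_{\rm m}-\hat T_{\rm s}(x,0)\big)\,dx .$$

In the new variables they read $\tilde v(\cdot,0)\ge0$ and $Z(0)>0$. Stability is measured by

$$\hat\Phi(t)=\|T_{\rm s}-T_{\rm m}\|_{H^1}+\|T_{\rm s}-\hat T_{\rm s}\|_{H^1}+|s(t)-s_{\rm r}| .$$

**Theorem 1.** *Let Assumptions 1–4 hold, and consider the closed-loop system (1), (3), (4).*

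*(a) If $f'(s_0)\ge0$, then every solution satisfies the validity condition (2).*

*(b) Let $0<d\le c$ and $d<\sigma$. There is a constant $M$, depending only on the physical constants and on $c,s_{\rm r},d$, such that every solution satisfying (2) obeys*

$$\hat\Phi(t)\le M\,\hat\Phi(0)\,e^{-dt},\qquad t\ge0.\tag{12}$$

*In particular, if $f'(s_0)\ge0$, every solution satisfies both (2) and (12).*

**Remark 3.** The rate stated in [1] is

$$d_0=\min\Big\{\lambda+\frac{\alpha}{16s_{\rm r}},\,c\Big\}.$$

It is admissible in (b) whenever $s_{\rm r}<4\pi^2$, which in SI units includes every extruder shorter than 39 m. The units matter because $d_0$ is not dimensionally homogeneous. With $s_{\rm r}^2$ in place of $s_{\rm r}$, the rate is always admissible.

**Remark 4.** The sign of $f'(s(t))$ is needed in [1] to pass from (97) to (103), although it is not among the hypotheses. By (5), the condition $f'(s_0)\ge0$ means $\mu\tanh(\mu s_0)\ge\gamma$. It always holds for $b=0$, and never for $b>0=h$. For $b,h>0$ it reads

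$$s_0\ge\frac1{2\mu}\ln\frac{\alpha(\mu+\gamma)^2}h .$$

With the polyethylene data of [1], $b=2$ mm/s and $h\ge10^{-6}\,{\rm s}^{-1}$, any $s_0\ge2$ mm suffices.

Each part of Theorem 1 rests on one lemma about the linear problem (7).

### 4.1 Model validity condition

The first lemma is the weak maximum principle.

**Lemma 1.** *Let $y$ solve (7) with $y(\cdot,0)\ge0$ and $j\ge0$ on $(0,t^*)$. Then $y\ge0$ and $y_x(s(t),t)\le0$ for $0<t<t^*$.*

*Proof.* The negative part $y_-=\max(-y,0)$ vanishes at $t=0$ and at $x=s(t)$, and

$$\frac12\frac d{dt}\|y_-\|^2=-j\,y_-(0,t)-\alpha\|(y_-)_x\|^2-\lambda\|y_-\|^2\le0 .$$

Hence $y\ge0$. The sign of $y_x(s,t)$ follows from $y(s,t)=0$. ∎

Applying Lemma 1 to $\tilde v$ and using (10), we have at all positive times

$$\tilde v\ge0,\qquad \tilde m\ge0,\qquad \dot{\tilde m}\le0.\tag{13}$$

*Proof of Theorem 1(a).* Let $[0,t^*)$ be the maximal interval on which $Z>0$. On this interval, Lemma 1 and (8) give $v\ge0$ and $\dot s\ge0$. Thus $F(s)Y=Z+m+\tilde m>0$. Also $F'(s)\ge0$ by (5), because $s\ge s_0$ and $F'(s_0)\ge0$.

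The right side of (11) is therefore nonnegative, so

$$Z(t)\ge Z(0)e^{-ct}.\tag{14}$$

By continuity $t^*=\infty$. Hence $v\ge0$ for all time, which is (2). ∎

### 4.2 Stability analysis

We use Wirtinger's inequality: $\|g\|\le(2s/\pi)\|g_x\|$ for every $g\in H^1(0,s)$ that vanishes at one endpoint.

**Lemma 2.** *Let $y$ solve (7) with $\dot s\ge0$ and $s\le s_{\rm r}$, and let $0<d<\sigma$. Then*

$$\|y_x(t)\|\le e^{-\sigma t}\|y_x(0)\|+Ce^{-dt}\sup_{0\le\tau\le t}e^{d\tau}|j(\tau)|,$$

*where $C$ depends only on $\alpha,\lambda,s_{\rm r},d$.*

*Proof.* Since $d<\sigma$, there is $\omega\in(0,\pi/(2s_{\rm r}))$ with $\lambda+\alpha\omega^2\ge d$. Fix $t_1>0$, let $J=\sup_{\tau\le t_1}e^{d\tau}|j(\tau)|$, and set

$$P(x,t)=\frac J\alpha\,e^{-dt}\,\frac{\cos\omega(s_{\rm r}-x)}{\cos\omega s_{\rm r}} .$$

For $0\le x\le s_{\rm r}$ and $0<t\le t_1$, this function satisfies

$$P\ge0,\qquad P_x\ge0,\qquad P_t\ge\alpha P_{xx}-\lambda P,\qquad P(0,t)\ge|y_x(0,t)| .$$

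Differentiating $y(s(t),t)=0$ gives $\alpha y_{xx}+\dot s\,y_x=0$ at $x=s$. For either sign, the function $w=\pm y_x-P$ thus satisfies

$$w_t\le\alpha w_{xx}-\lambda w,\qquad w(0,t)\le0,\qquad (\alpha w_x+\dot s\,w)(s,t)\le0 .$$

Multiply the first inequality by $w_+=\max(w,0)$, which vanishes at $x=0$, and integrate:

$$\frac12\frac d{dt}\|w_+\|^2\le\Big[\frac{\dot s}2w_+^2+\alpha w_+w_x\Big]_{x=s}-\alpha\|(w_+)_x\|^2-\lambda\|w_+\|^2\le-\sigma\|w_+\|^2 .$$

The last step holds by Wirtinger's inequality and because the bracket is at most $-\frac12\dot s\,w_+^2\le0$. No extra regularity is needed: $y$ is smooth in the interior, so one may integrate in time and over $(\varepsilon,s-\varepsilon)$, and then let $\varepsilon\to0$.

Adding the inequalities for the two signs gives

$$\big\|(|y_x|-P)_+(t_1)\big\|\le e^{-\sigma t_1}\|y_x(0)\| .$$

Since $\|P(t_1)\|\le\sqrt{s_{\rm r}}\,Je^{-dt_1}/(\alpha\cos\omega s_{\rm r})$, the lemma follows. ∎

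*Proof of Theorem 1(b).* By (2) and (8), $v\ge0$ and $\dot s\ge0$. If $s$ ever exceeded $s_{\rm r}$, then (5), (6) and (13) would give $Z\le-\delta$ from then on, for some $\delta>0$. By (10), $m$ would eventually be negative, which is impossible. Hence $s\le s_{\rm r}$, and Lemma 2 applies.

Below, $C$ denotes constants with the dependence allowed for $M$. Put

$$\Phi=\|v_x\|+\|\tilde v_x\|+Y,\qquad R(t)=\Phi(0)+\int_0^te^{d\tau}\Phi(\tau)\,\dot s(\tau)\,d\tau .$$

Both $v$ and $\tilde v$ vanish at $x=s\le s_{\rm r}$. Wirtinger's inequality therefore gives $C^{-1}\Phi\le\hat\Phi\le C\Phi$, together with $m\le C\|v_x\|$ and $\tilde m\le C\|\tilde v_x\|$.

First, Lemma 2 with $j=0$ yields

$$\|\tilde v_x(t)\|+\tilde m(t)\le C\Phi(0)e^{-\sigma t}.\tag{15}$$

Next, by (11), the quantity $E=Z+\tilde m$ satisfies $\dot E+cE=c\tilde m+F'(s)Y\dot s$. Since $d\le c$, variation of constants gives

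$$e^{dt}|E(t)|\le|E(0)|+\int_0^te^{d\tau}\big(c\tilde m+|F'(s)|\,Y\dot s\big)\,d\tau\le CR(t),$$

where we used (15) and $d<\sigma$. Hence $e^{dt}|Z(t)|\le CR(t)$.

As $R$ is nondecreasing, Lemma 2 with $j=cZ$ gives $e^{dt}\|v_x(t)\|\le CR(t)$. Moreover, $Y\le2(Z+m+\tilde m)$ by (5) and (6). Combining these bounds with (15),

$$e^{dt}\Phi(t)\le CR(t).$$

It follows that $\dot R\le C\dot s\,R$, and so $R(t)\le e^{Cs_{\rm r}}\Phi(0)$. This proves (12). ∎

## 5 Necessity of the Restrictions

### 5.1 Initial interface position

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $f'(s_0)<0$. For every $c>0$ and $s_{\rm r}\in(s_0,L)$ there are smooth initial profiles $\hat T_{\rm s}(\cdot,0)=T_{\rm s}(\cdot,0)\le T_{\rm m}$, satisfying Assumption 4, for which no solution satisfies (2).*

*Proof.* For large $n$, take $\tilde v(\cdot,0)=0$ and a smooth $v_0=v(\cdot,0)\ge0$ supported in $(s_0-1/n,s_0)$. Scale $v_0$ so that $m(0)=F(s_0)(s_{\rm r}-s_0)-n^{-2}$. Then $Z(0)=n^{-2}>0$.

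Suppose that a solution satisfies (2). Lemma 1, applied to $\pm\tilde v$, gives $\tilde v\equiv0$. By Theorem 1(b) and its proof, $s$ is nondecreasing and tends to $s_{\rm r}$. In this proof, $C$ denotes positive constants independent of $n$. From (11) we get $|Z|\le C$, and then (6) gives $\int_0^sv\,dx\le m\le C$.

Let $K=\alpha n^2-\lambda>0$, and use (9) with $\psi=e^{-Kt}\cosh(nx)/\cosh(ns_0)$. Uniformly in $t$,

$$A(t):=\int_0^{s(t)}\psi v\,dx+\int_0^t\psi(s,\tau)\,e^{-\gamma s}\dot s\,d\tau=\int_0^{s_0}\psi(x,0)\,v_0\,dx+O(e^{-ns_0}).$$

Since $e^{-1}\le\psi(x,0)\le1$ on the support of $v_0$, we have $1/C\le A(t)\le C$ for large $n$.

Let $t_n$ be the first time at which $s=s_0+1/n$. Up to that time $\psi\le e^{1-Kt}$ on $[0,s(t)]$, so $1/C\le A(t_n)\le Ce^{-Kt_n}+e/n$. Hence $e^{-Kt_n}\ge1/C$ for large $n$, and

$$\int_0^{t_n}e^{-Kt}\dot s\,dt\ge\frac1{Cn}.\tag{16}$$

Fix $s_1\in(s_0,s_{\rm r})$ such that $F'<0$ on $[s_0,s_1]$. The upper bound on $A$ gives

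$$\int_{\{t:\,s(t)\ge s_1\}}e^{-Kt}\dot s\,dt\le Ce^{-n(s_1-s_0)}.\tag{17}$$

Put $I=\int_0^\infty e^{-Kt}Z\,dt$. While $s\le s_1$ we have $F'(s)Y\le-1/C$. Thus (11), (16) and (17) yield

$$(K+c)I=n^{-2}+\int_0^\infty e^{-Kt}F'(s)Y\dot s\,dt\le n^{-2}-\frac1{Cn}+Ce^{-n(s_1-s_0)} .$$

Therefore $I\le-1/(Cn^3)$ for large $n$.

Finally, use (9) with $\psi=e^{-Kt-nx}$. Since $v(0,t)\ge0$ and $v_x(s,t)\le0$, it gives $\frac d{dt}\int_0^s\psi v\,dx\le ce^{-Kt}Z$. Integrating over $t>0$,

$$0\le\int_0^{s_0}e^{-nx}v_0\,dx+cI\le Ce^{-ns_0}-\frac1{Cn^3},$$

which is false for large $n$. ∎

These data can also be made compatible with the inlet condition at $t=0$. Add to $v_0$ a nonnegative bump at $x=0$ with slope $-c/(\alpha n^2)$ there and integral at most $e^{-ns_0}$, and rescale the original part to keep $Z(0)=n^{-2}$. The estimates are unchanged.

### 5.2 Decay rate

**Proposition 2.** *Let Assumptions 1–4 hold, with $f'(s_0)\ge0$ and $\hat T_{\rm s}(\cdot,0)\not\equiv T_{\rm s}(\cdot,0)$. If a solution satisfies $\hat\Phi(t)=O(e^{-dt})$, then $d\le c$ and $d<\sigma$.*

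*Proof.* Since $Z\le C\hat\Phi$, (14) gives $d\le c$. Suppose that $\hat\Phi=O(e^{-\sigma t})$. Let

$$\psi=\cos\frac{\pi x}{2s(t)},\qquad \theta(t)=\lambda+\frac{\alpha\pi^2}{4s(t)^2}.$$

As $\dot s\ge0$, we have $\psi_t\ge0$. For $y=v$ and $y=\tilde v$, identity (9) then gives

$$\frac d{dt}\int_0^s\psi y\,dx\ge j-\theta\int_0^s\psi y\,dx .$$

The function $\theta-\sigma$ is nonnegative and $O(Y)$, hence integrable. With $\kappa=\exp\big(-\int_0^\infty(\theta-\sigma)\,dt\big)>0$, and since $j\ge0$, we obtain

$$e^{\sigma t}\int_0^s\psi y\,dx\ge\kappa\Big(\int_0^{s_0}(\psi y)(x,0)\,dx+\int_0^te^{\sigma\tau}j\,d\tau\Big).$$

For $y=\tilde v$, this bounds $e^{\sigma t}\tilde m(t)$ below by a positive constant. For $y=v$, it gives $\int_0^\infty e^{\sigma\tau}Z\,d\tau<\infty$.

On the other hand, (11) implies $-\dot{\tilde m}\le\dot Z+cZ$. Integration over $(t,\infty)$ yields $\tilde m(t)\le c\int_t^\infty Z\,d\tau=o(e^{-\sigma t})$, a contradiction. ∎

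Consequently, if $f'(s_0)<0$ or $d_0\ge\sigma$, there are admissible initial profiles for which no solution has the properties asserted in Theorem 2 of [1]. In all other cases, Theorem 1 gives those properties with the stated norm and the stated rate $d_0$.

### 5.3 A modified control law

The loss of validity comes from the term $F'(s)Y\dot s$ in (11). It disappears if the latent heat is weighted in the same way as the sensible heat, in the spirit of the energy-based designs [2, 4].

**Corollary 1.** *Let Assumptions 1–3 hold. Replace the last term of (4) by $-\int_s^{s_{\rm r}}f(x)\,dx$, and replace Assumption 4 by*

$$\int_{s_0}^{s_{\rm r}}f(x)\,dx>\frac{\beta k}\alpha\int_0^{s_0}f(x)\big(T_{\rm m}-\hat T_{\rm s}(x,0)\big)\,dx .$$

*Then, whatever the sign of $f'(s_0)$, every solution satisfies (2), and (12) holds for each $0<d\le c$ with $d<\sigma$.*

*Proof.* In (6), the product $F(s)Y$ is replaced by $\int_s^{s_{\rm r}}F\,dx$, which is $Y$ times an average of $F$. The new setpoint restriction is again $Z(0)>0$. By (10), identity (11) becomes $\dot Z+cZ=-\dot{\tilde m}$. Both proofs in Section 4 apply with the terms containing $F'$ deleted. ∎

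## 6 Conclusions

Under the assumptions of [1], validity and exponential $H^1$ stability follow from the balance (11), the maximum principle and one gradient estimate, provided that $f'(s_0)\ge0$ and the rate satisfies $d\le c$ and $d<\sigma$. Both restrictions are sharp. The first can be removed by changing one term of the controller and adjusting the setpoint restriction accordingly. We make no claim about solutions that leave the physically valid region, or about a barrel temperature different from the melting point.
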